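\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\EP}{\mathcal{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hr}{\hat\rho}
\newcommand{\br}{\overline{\rho}}
\newcommand{\bF}{\overline{F}}
\newcommand{\bG}{\overline{G}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}
\title{Quantum Cram\'er--Rao bounds for a single tomographic record}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantum Cram\'er--Rao inequalities limit the precision of state tomography on average over the measurement outcomes. A Bayesian error bar, however, is computed from one record, which could be a lucky one. For the flat prior on $d\times d$ density matrices, we prove bounds that hold for every record of $N$ measurements. The Helstrom bound holds exactly, with $N$ replaced by $N+d^2+1$. The Gill--Massar inequality holds up to a remainder of order $\sqrt N$ away from the boundary, and this order is optimal. Its consequence for the posterior volume holds with the sharp constant, uniformly in $d$, as soon as the eigenvalues of the Bayesian mean are large compared with $d^2/N$. This threshold is optimal too. On the boundary, the asymptotic error bars of Six and Rouchon violate the Gill--Massar inequality by an amount that we compute exactly.
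\end{abstract}

\section{Introduction}

When $N$ copies of a quantum state $\rho$ of dimension $d\ge2$ are measured one after the other, adaptively or not, the data reduce to a \emph{record} $Y_1,\dots,Y_N$ of non-zero non-negative matrices, with likelihood $L(\rho)=\prod_\mu\Tr(\rho Y_\mu)$. For the flat prior on the set $\DD$ of density matrices, posterior averages are ratios of Laplace integrals:
\begin{equation}\label{eq:post}
\av{g}=\frac{\int_\DD g(\rho)L(\rho)\,\mathrm d\rho}{\int_\DD L(\rho)\,\mathrm d\rho}.
\end{equation}
The Bayesian mean is $\hr=\av\rho$. The error bar of an observable $A$ is given by the variance $V_A=\av{\Tr^2((\rho-\hr)A)}$.

Six and Rouchon~\cite{SR} obtained the leading term of $V_A$ when a fixed list of matrices $Y_\mu$ is repeated many times. It involves the inverse of a quadratic form $\bF$, which they compare to a Fisher information. Their matrices $Y_\mu$ need not add up to the identity, and need not be typical of any state. This raises a question. \emph{Does the error bar of an arbitrary record obey the quantum limits on Fisher information, or can a lucky record beat them?}

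Two limits are relevant. For any measurement, the Fisher information is at most $N$ times the Helstrom information~\cite{Hel}. For single-copy measurements, Gill and Massar~\cite{GM} showed that its trace in the Helstrom metric is at most $(d-1)N$, which corresponds to a mean square error of at least $(d+1)/N$ per direction. The Bayesian forms of these limits~\cite{Gill,ZYS} bound a risk averaged over the outcomes, and the limits on post-selection in~\cite{CFJC} weight each outcome by its probability. Chen, Huang, Li, Liu and Sellke~\cite{CHLLS} proved that accuracy $\eta$ in trace norm requires a number of copies of order $d^3/\eta^2$. They showed that, for a special prior, the posterior is spread out with high probability. This order of magnitude was recently extended to block measurements and to low rank~\cite{KLMR,NZ}. The data-dependent bounds of~\cite{KF} take the posterior moments as input.

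None of these results bounds the posterior spread of every record, and we know of no earlier result that does so for mixed-state tomography. Such a bound does not follow from the averaged ones. For instance, on the circle of equatorial qubit states, every non-negative trigonometric polynomial of degree $N$ is a likelihood, by the Fej\'er--Riesz theorem. Some records there have a posterior variance of order $N^{-2}$ (compare~\cite{Gen}).

We answer the question in two steps. Section~\ref{sec:laplace} gives non-asymptotic bounds on the covariance and the entropy of a density that is a product of affine functions on a convex body. Section~\ref{sec:tomo} treats quantum states. Theorem~\ref{thm:hel} shows that every outcome of every measurement, even a collective one, satisfies
\[
V_A\ \ge\ \frac{\Tr(\hr A^2)-\Tr^2(\hr A)}{N+d^2+1}.
\]
Theorems~\ref{thm:gm} and~\ref{thm:vol}, the main results, are Gill--Massar bounds for a single record. The first has the optimal remainder in $N$, and the second has the optimal range of validity in $d$. The lower bound of~\cite{CHLLS} follows by averaging (see corollary~\ref{cor:ball}). Theorem~\ref{thm:bd} shows how much a lucky record gains on the boundary.

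Several ingredients are borrowed. The homothety of lemma~\ref{lem:hom} is used for universal portfolios in~\cite{BK}, and the Gibbs principle is applied to the same densities in~\cite{JOG}. Averaging the log-likelihood over a symmetric perturbation is the central idea of~\cite{CHLLS}. Purification of the posterior appears in~\cite{CR,Shc}, and theorem~\ref{thm:hel} combines it with the standard excess noise of anti-normal ordering.

\section{Non-asymptotic bounds for Laplace integrals}\label{sec:laplace}

In this section $\DD$ is any convex body of $\mathbb R^n$, and $L=\prod_{\mu=1}^Nu_\mu$, where the $u_\mu$ are non-zero affine functions, non-negative on $\DD$. Let $p$ be a random point with density $\phi=L/\int_\DD L$, mean $\hat p$ and covariance $\Sigma$. Since $\hat p$ is interior, we may normalize $u_\mu(\hat p)=\av{u_\mu}=1$. The \emph{posterior precision} and the \emph{observed information} at $\hat p$ are the quadratic forms
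\[
Q(X)=X\cdot\Sigma^{-1}X,\qquad F(X)=\sum_\mu(\nabla u_\mu\cdot X)^2.
\]
We write $h$ for differential entropy and $\EP=e^{2h/n}/(2\pi e)$ for entropy power. We recall from~\cite{CT} that $\av{|p-\hat p|^2}\ge n\,\EP(p)$, and that $\EP(U+V)\ge\EP(U)+\EP(V)$ for independent $U$ and $V$.

\begin{lem}\label{lem:hom}
For any $q\in\DD$ and any polynomial $g$ that is non-negative on $\DD$,
\begin{equation}\label{eq:hom}
\av{\nabla g(p)\cdot(q-p)+g(p)\sum_\mu\frac{u_\mu(q)}{u_\mu(p)}}\le(N+n)\av g.
\end{equation}
Consequently:
\begin{itemize}
\item[(i)] the affine function $\gamma=N+n-\sum_\mu u_\mu$ is non-negative on $\DD$, and $\gamma(\hat p)=n$;
\item[(ii)] the numbers $e_\mu=\av{1/u_\mu}-1$ are non-negative, and $\sum_\mu e_\mu\le n$;
\item[(iii)] $\max\phi\le e^{n-h(p)}$.
\end{itemize}
\end{lem}

\begin{proof}
For $0\le t<1$, the map $p\mapsto p+t(q-p)$ sends $\DD$ into itself. Hence
\[
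(1-t)^n\int_\DD(gL)\big(p+t(q-p)\big)\,\mathrm dp\le\int_\DD gL,
\]
with equality at $t=0$. Differentiating at $t=0$ gives~\eqref{eq:hom}.

For $g=1$ we get $\sum_\mu u_\mu(q)(1+e_\mu)\le N+n$. Jensen's inequality gives $e_\mu\ge0$, whence (i). The choice $q=\hat p$ gives (ii). Finally, $\log x\le x-1$ gives $\log\phi(q)+h(p)=\sum_\mu\av{\log(u_\mu(q)/u_\mu)}\le n$.
\end{proof}

Point (iii) is known for all log-concave densities~\cite{BM}. The next theorem completes the $N$ data by fictitious outcomes of total weight $n$, so that all the outcomes add up to a constant. The information of these fictitious outcomes controls the error of the Laplace approximation $Q\approx F$.

\begin{thm}\label{thm:cov}
There are a positive measure $\nu$ of mass $n$ on $\DD$ and affine functions $v_p$, non-negative on $\DD$, such that $v_p(\hat p)=1$ and $\int v_p\,\mathrm d\nu(p)=\gamma$, with the following property. If $R(X)=\int(\nabla v_p\cdot X)^2\,\mathrm d\nu(p)$, then for every $X\in\mathbb R^n$,
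\begin{equation}\label{eq:cov}
\left|\sqrt{Q(X)}-\sqrt{F(X)}\right|\le\sqrt{2(n+1)R(X)}.
\end{equation}
\end{thm}

\begin{proof}
For $q\in\DD$ and a polynomial $g$, set
\[
\Lambda_q(g)=\av{g(p)\Big(N+n-\sum_\mu\big(2-u_\mu(p)\big)u_\mu(q)\Big)-\nabla g(p)\cdot(q-p)}.
\]
Since $1/u\ge2-u$, inequality~\eqref{eq:hom} shows that $\Lambda_q(g)\ge0$ whenever $g\ge0$ on $\DD$. By the Weierstrass and Riesz theorems, $\Lambda_q$ is a positive measure on $\DD$. It is affine in $q$, and its mass is $\Lambda_q(1)=\gamma(q)$.

Set $\nu=\Lambda_{\hat p}$. As $\hat p$ is interior, each $\Lambda_q$ is bounded by a multiple of $\nu$. Choose the densities $v_p(q)=\frac{\mathrm d\Lambda_q}{\mathrm d\nu}(p)$ for $q$ in an affine basis, and extend them affinely in $q$. For $\nu$-almost every $p$, the function $v_p$ equals $1$ at $\hat p$ and is non-negative on a countable dense subset of $\DD$, hence on $\DD$. This gives the decomposition of $\gamma$.

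Now take $X\ne0$ and $g(p)=(p-\hat p)\cdot\Sigma^{-1}X$. Then
\[
\av g=0,\qquad\av{gu_\mu}=\nabla u_\mu\cdot X,\qquad\av{g^2}=\nabla g\cdot X=Q(X).
\]
Differentiating $\Lambda_q(g)$ with respect to $q$ along $X$, we obtain
\[
\int g(p)\,(\nabla v_p\cdot X)\,\mathrm d\nu(p)=F(X)-Q(X).
\]
Moreover $\nabla(g^2)\cdot(\hat p-p)=-2g^2$, so that, by lemma~\ref{lem:hom}(i),
\[
\int g^2\,\mathrm d\nu=\av{g^2\,(2n+2-\gamma)}\le2(n+1)Q(X).
\]
The Cauchy--Schwarz inequality gives $(Q-F)^2\le2(n+1)QR$ at $X$. We conclude with $|\sqrt Q-\sqrt F|\le|Q-F|/\sqrt Q$.
\end{proof}

The factor $n+1$ in~\eqref{eq:cov} is costly in high dimension. The following bound is better suited to that case, because it perturbs $p$ in all directions at once.

\begin{thm}\label{thm:ent}
Let $0<t<1$. Let $\Xi$ be a symmetric random vector with a bounded density, such that $\hat p\pm\Xi/t\in\DD$ almost surely. Then
\begin{equation}\label{eq:ent}
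\frac{\EP(\Xi)}{\EP(p)}\le\exp\left(\frac{\EE F(\Xi)}{n(1-t^2)}+\frac t{2(1-t)}\right)-(1-t)^2.
\end{equation}
\end{thm}

\begin{proof}
Take $\Xi$ independent of $p$, and set $p'=(1-t)p+t\hat p+\Xi\in\DD$. Then $u_\mu(p')=w_\mu+x_\mu$, where $w_\mu=(1-t)u_\mu(p)+t$ and $x_\mu=\nabla u_\mu\cdot\Xi$. The assumption on $\Xi$ gives $|x_\mu|\le t$. By Gibbs' inequality $h(p')\le-\EE\log\phi(p')$, so
\[
h(p')-h(p)\le\sum_\mu\EE\log\frac{u_\mu(p)}{w_\mu}+\sum_\mu\EE\log\frac{w_\mu}{w_\mu+x_\mu}.
\]
The first sum is non-positive, because $\log w_\mu\ge(1-t)\log u_\mu$ and $\av{\log u_\mu}\le0$. For the second one, symmetry and independence give
\[
\EE\log\frac{w_\mu}{w_\mu+x_\mu}=\frac12\,\EE\log\Big(1+\frac{x_\mu^2}{w_\mu^2-x_\mu^2}\Big)\le\frac{\EE x_\mu^2}2\av{\frac1{w_\mu^2-t^2}}.
\]
By Jensen's inequality,
\[
\av{\frac1{w_\mu^2-t^2}}=\frac1{2t}\av{\frac1{w_\mu-t}-\frac1{w_\mu+t}}\le\frac1{2t}\Big(\frac{1+e_\mu}{1-t}-\frac1{1+t}\Big)=\frac1{1-t^2}+\frac{e_\mu}{2t(1-t)}.
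\]
Since $x_\mu^2\le t^2$ and $\sum_\mu e_\mu\le n$, we get
\[
h(p')-h(p)\le\frac{\EE F(\Xi)}{2(1-t^2)}+\frac{nt}{4(1-t)}.
\]
It remains to use $\EP(p')\ge(1-t)^2\EP(p)+\EP(\Xi)$.
\end{proof}

\section{Application to tomographic records}\label{sec:tomo}

From now on $\DD$ is the set of density matrices and $n=d^2-1$. We begin with the Helstrom bound, which does not need a product likelihood.

\begin{thm}\label{thm:hel}
In~\eqref{eq:post}, take $L(\rho)=\Tr(M\rho^{\otimes N})$, where $M\ne0$ is any non-negative operator on $(\mathbb C^d)^{\otimes N}$. For every complex matrix $A$ with $\Tr(\hr A)=0$,
\begin{equation}\label{eq:hel}
\av{|\Tr(\rho A)|^2}\ge\frac{\Tr(\hr A^\dag A)}{N+d^2+1}.
\end{equation}
Equality holds if and only if $MA_N$ is a multiple of $M$, where $A_N$ is the sum of the copies of $A$ acting on the $N$ factors. In particular, it holds for every outcome when a Hermitian $A$ is measured on each copy.
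\end{thm}

\begin{proof}
Let $z$ be a $d\times d$ matrix with independent standard complex Gaussian entries $z_j$, $1\le j\le d^2$. Then $zz^\dag/\Tr(zz^\dag)$ is uniform on $\DD$~\cite{ZS1}. We have $L(zz^\dag)=\sum_\Phi|\Phi(z)|^2$, where $\Phi$ runs over the entries of $M^{1/2}z^{\otimes N}$. These are holomorphic polynomials, homogeneous of degree $N$.

For the Gaussian scalar product on holomorphic polynomials, $\partial_j$ is the adjoint of multiplication by $z_j$. With $S_j=(Az)_j\Phi$, the relation $[\partial_k,z_j]=\delta_{jk}$ gives
\[
\EE\Big|\sum_j\bar z_jS_j\Big|^2=\sum_{j,k}(z_kS_j,z_jS_k)=\sum_j\|S_j\|^2+\Big\|\sum_j\partial_jS_j\Big\|^2.
\]
Sum over $\Phi$ and drop the last term:
\[
\EE\big[|\Tr(zz^\dag A)|^2L(zz^\dag)\big]\ge\EE\big[\Tr(zz^\dag A^\dag A)L(zz^\dag)\big].
\]
The Gaussian mean of a function homogeneous of degree $2k$ is $\Gamma(d^2+k)/\Gamma(d^2)$ times its mean on the unit sphere. Here $k=N+2$ on the left and $k=N+1$ on the right, which proves~\eqref{eq:hel}.

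The dropped polynomials $\sum_j\partial_jS_j$ are the entries of $M^{1/2}(A_N+d\Tr A)z^{\otimes N}$. If they vanish, the choice $z=I$ shows that $MA_N$ is a multiple of $M$. Conversely, if $MA_N=cM$, they are equal to $(c+d\Tr A)\Phi$. The constant $c+d\Tr A$ is then zero, because $\sum_{\Phi,j}(\Phi,\partial_jS_j)=\EE[\Tr(zz^\dag A)L(zz^\dag)]$ is proportional to $\Tr(\hr A)=0$.
\end{proof}

The same representation gives a useful example. Suppose that the record contains $N_i$ times the projector on the $i$-th basis vector, and set $m_i=N_i+d$ and $D=N+d^2$. Under the weight $L(zz^\dag)$, the rows of $z$ are independent and rotation invariant, and their squared norms have Gamma laws of shapes $m_i$. Moreover $\Tr(zz^\dag)$ is independent of $\rho$. Hence the diagonal of $\rho$ has the Dirichlet law of parameters $(m_i)$, and
\begin{equation}\label{eq:basis}
\hr=\operatorname{diag}(m_i/D),\qquad\av{|\rho_{ij}|^2}=\frac{m_im_j}{d\,D(D+1)}\quad(i\ne j).
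\end{equation}

We return to an arbitrary record, normalized by $\Tr(\hr Y_\mu)=1$. Let $\lambda_1,\dots,\lambda_d>0$ be the eigenvalues of $\hr$. We equip the space $\TT$ of traceless Hermitian matrices with the \emph{Helstrom norm}, given in an eigenbasis of $\hr$ by
\begin{equation}\label{eq:norm}
|X|^2=\sum_{i,j}\frac{2|X_{ij}|^2}{\lambda_i+\lambda_j}.
\end{equation}
Entropies and traces of quadratic forms, denoted by $\tr$, refer to this norm. For $A$ Hermitian and $A_0=A-\Tr(\hr A)I$, the linear form $X\mapsto\Tr(XA)$ on $\TT$ is the scalar product with $(\hr A_0+A_0\hr)/2$. Thus any orthonormal basis $(X_a)$ of $\TT$ satisfies
\begin{equation}\label{eq:dual}
\sum_a\Tr^2(X_aA)=\Tr(\hr A^2)-\Tr^2(\hr A).
\end{equation}
For a positive definite form $B$ and mutually orthogonal non-zero subspaces $\TT_l$, the inequality $(B^{-1})_{aa}\ge1/B_{aa}$ also gives
\begin{equation}\label{eq:block}
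\tr B^{-1}\ge\sum_l\frac{(\dim\TT_l)^2}{\tr(B|_{\TT_l})}.
\end{equation}
The next lemma is the computation of Gill and Massar, applied to the completed record of theorem~\ref{thm:cov}.

\begin{lem}\label{lem:gm}
For every record, $\tr F\le(d-1)(N+n)$ and $\tr R\le n/\lambda_{\min}$.
\end{lem}

\begin{proof}
We have $\gamma(\rho)=\Tr(\rho G)$ with $G=(N+n)I-\sum_\mu Y_\mu$. By lemma~\ref{lem:hom}(i), $G\ge0$ and $\Tr(\hr G)=n$, so $n\le\Tr G\le n/\lambda_{\min}$.

If $Y\ge0$ and $\Tr(\hr Y)=1$, then~\eqref{eq:dual} and $Y^2\le\Tr(Y)Y$ give $\sum_a\Tr^2(X_aY)\le\Tr Y-1$. Summing over the $Y_\mu$ yields $\tr F\le d(N+n)-\Tr G-N$. The matrices representing the functions $v_p$ satisfy the same two conditions, and their integral is $G$. Thus $\tr R\le\Tr G-n$.
\end{proof}

\begin{thm}\label{thm:gm}
The posterior precision of every record satisfies
\begin{equation}\label{eq:gm}
\sqrt{\tr Q}\le\sqrt{(d-1)(N+n)}+d^2\sqrt{2/\lambda_{\min}}.
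\end{equation}
Thus $\tr Q\le(d-1)N+O(\sqrt N)$ when $d$ is fixed and $\lambda_{\min}$ is bounded below. The order of this remainder is optimal: for $d=3$ there are records with $\hr\to\operatorname{diag}(\frac14,\frac14,\frac12)$ and
\[
\tr Q\ge2N+\sqrt{2N/(3\pi)}+O(1).
\]
\end{thm}

\begin{proof}
Apply~\eqref{eq:cov} to each $X_a$. Minkowski's inequality gives $\sqrt{\tr Q}\le\sqrt{\tr F}+d\sqrt{2\tr R}$, and lemma~\ref{lem:gm} gives~\eqref{eq:gm}.

For the example, let $a\in\mathbb C^2$ run over the six Pauli eigenvectors $(1,0)$, $(0,1)$ and $(1,i^l)/\sqrt2$. Take the $24$ matrices $yy^\dag$ with $y=(\sqrt2\,a,i^k)$, $0\le k\le3$, each repeated $N/24$ times. With $\sigma$ the vector of Pauli matrices, write
\[
\rho=\begin{bmatrix}\theta I_2+b\cdot\sigma&w\\ w^\dag&1-2\theta\end{bmatrix},\qquad b\in\mathbb R^3,\quad w\in\mathbb C^2.
\]
Then $y^\dag\rho y=1+2a^\dag(b\cdot\sigma)a+2\sqrt2\operatorname{Re}(i^ka^\dag w)$ does not depend on $\theta$. Hence $L=e^{Nf(b,w)}$, where $f$ is concave and equal to $-\frac23\|b\|^2-\|w\|^2$ up to third order terms.

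Positivity of $\rho$ requires $\|b\|\le\theta\le\frac12$. Within this range it holds as soon as $(\theta-\|b\|)(1-2\theta)\ge\|w\|^2$. For small $(b,w)$, the admissible values of $\theta$ therefore form an interval with endpoints $\|b\|+O(\|w\|^2)$ and $\frac12+O(\|w\|^2)$. The density of $(b,w)$ near $0$ is thus proportional to
\[
e^{Nf(b,w)}\big(1-2\|b\|+O(\|w\|^2)\big).
\]
The record is invariant under conjugation by $\sigma_j\oplus1$. So $\hr=\operatorname{diag}(\hat\theta,\hat\theta,1-2\hat\theta)$, with $\hat\theta=\frac14+O(N^{-1/2})$.

We apply Laplace's method on the scale $N^{-1/2}$. The cubic terms of $f$ are odd, so only the term $-2\|b\|$ changes the even moments at relative order $N^{-1/2}$. Under the limiting Gaussian law, $b$ and $w$ are independent, and
\[
\EE\|b\|^2=\frac9{4N},\qquad\EE\|b\|=\sqrt{\frac6{\pi N}},\qquad\EE\|b\|^3=\frac43\,\EE\|b\|^2\,\EE\|b\|.
\]
Consequently
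\[
\av{\|b\|^2}=\frac9{4N}\Big(1-\frac23\sqrt{\frac6{\pi N}}+O(N^{-1})\Big),\qquad\av{\|w\|^2}=\frac2N\big(1+O(N^{-1})\big).
\]
The components $b$ and $w$ are orthogonal for~\eqref{eq:norm}, with squared norms $2\|b\|^2/\hat\theta$ and $4\|w\|^2/(1-\hat\theta)$. Applying~\eqref{eq:block} to $\Sigma$, we get
\[
\tr Q\ge2N\hat\theta\Big(1+\frac23\sqrt{\frac6{\pi N}}\Big)+2N(1-\hat\theta)+O(1),
\]
which is the announced bound.
\end{proof}

The product structure of $L$ is essential here, although the averaged inequality of~\cite{GM} holds for all separable measurements. Take $d\ge4$ even and $M=P^{\otimes N}+(I-P)^{\otimes N}$, with $P$ a diagonal projector of rank $d/2$. The posterior is a mixture of those in~\eqref{eq:basis}. It has $\hr=I/d$, and $\av{|\rho_{ij}|^2}=\frac{d+2N/d}{D(D+1)}\le\frac2{dN}$ for $i$ and $j$ in different blocks. By~\eqref{eq:block}, $\tr Q\ge d^2N/4$.

In~\eqref{eq:gm}, the remainder is negligible when $\lambda_{\min}\gg d^3/N$. For the entropy and the mean square error we can gain a factor $d$, and take the whole spectrum into account.

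\begin{thm}\label{thm:vol}
For every record and every $0<\epsilon\le1/2$,
\begin{equation}\label{eq:vol}
\frac{\av{|\rho-\hr|^2}}n\ \ge\ \EP(\rho)\ \ge\ e^{-7\epsilon}\,\frac{d+1}{N+n}\prod_{i,j=1}^d\left(1+\frac{30\,d^2}{\epsilon^4(N+n)}\Big(\frac1{\lambda_i}+\frac1{\lambda_j}\Big)\right)^{-1/n}.
\end{equation}
In particular, $\EP(\rho)\ge(1-o(1))(d+1)/N$ when $N\lambda_{\min}/d^2\to\infty$, uniformly in the dimension and in the record.
\end{thm}

\begin{proof}
Set $t=\epsilon^2$, $s=\epsilon(d+1)/(N+n)$ and $\kappa=40d/\epsilon^5$. Write $\widetilde X=\hr^{-1/2}X\hr^{-1/2}$. Let $Z$ be the Gaussian vector of $\TT$ with density proportional to $e^{-B/2}$, where
\[
B(X)=|X|^2/s+\kappa\Tr(\widetilde X^2).
\]
Let $\Xi$ be $Z$ conditioned on $\|\widetilde Z\|_{\rm op}\le t$. It satisfies the assumptions of theorem~\ref{thm:ent}.

We first bound $\delta=\mathbb P(\|\widetilde Z\|_{\rm op}>t)$. The variance of a linear form $\ell(Z)$ is $\max\ell^2/B$. So $v^\dag\widetilde Zv$ has variance at most $1/\kappa$ for each unit vector $v$. The unit sphere of $\mathbb C^d$ has a $\frac14$-net of at most $9^{2d}$ points, and $\|\widetilde Z\|_{\rm op}$ is at most twice the maximum of $|v^\dag\widetilde Zv|$ on this net. Since $5d/\epsilon\ge5d+5/\epsilon$,
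\[
\delta\le2\cdot81^d\,e^{-\kappa t^2/8}=2\cdot81^d\,e^{-5d/\epsilon}\le e^{-5/\epsilon}\le\epsilon^2/12.
\]
The variable $B(Z)$ is chi-squared with $n$ degrees of freedom. By the Cauchy--Schwarz inequality, $\EE B(\Xi)\ge n-\sqrt{n(n+2)\delta}\ge n(1-\epsilon/2)$. Therefore
\[
h(\Xi)-h(Z)=\log(1-\delta)+\tfrac12\big(\EE B(\Xi)-n\big)\ge-n\epsilon/2,
\]
that is, $\EP(\Xi)\ge e^{-\epsilon}\EP(Z)$.

The covariance of $Z$ is at most $s$ times the identity. Lemma~\ref{lem:gm} then gives $\EE F(\Xi)\le s\tr F/(1-\delta)\le\epsilon n/(1-\delta)$. The exponent in~\eqref{eq:ent} is thus at most
\[
\frac\epsilon{(1-\delta)(1-\epsilon^4)}+\frac{\epsilon^2}{2(1-\epsilon^2)}\le\epsilon+\epsilon^2.
\]
As $e^x\le1+x+x^2$ on $[0,1]$, the right-hand side of~\eqref{eq:ent} is at most $\epsilon+6\epsilon^2\le\epsilon e^{6\epsilon}$. We obtain
\begin{equation}\label{eq:comp}
\EP(\rho)\ge e^{-7\epsilon}\,\EP(Z)/\epsilon.
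\end{equation}

It remains to estimate $\EP(Z)=s\det(sB|_\TT)^{-1/n}$. On the space of all Hermitian matrices with the norm~\eqref{eq:norm}, the eigenvalues of $sB$ are the $d^2$ numbers $1+\frac{s\kappa}2(\lambda_i^{-1}+\lambda_j^{-1})$. They exceed $1$, so by interlacing their product is at least $\det(sB|_\TT)$. Since $s\kappa/2\le30d^2/(\epsilon^4(N+n))$, this proves~\eqref{eq:vol}. The last assertion follows by letting $\epsilon$ tend to $0$ slowly, because $d^2/n\le4/3$.
\end{proof}

The constant $d+1$ is attained asymptotically by repeating a $2$-design (see the proof of theorem~\ref{thm:bd}, with $r=d$). The threshold $d^2/N$ cannot be lowered. Indeed, with equal counts in~\eqref{eq:basis} we have $\lambda_{\min}=1/d$ and
\[
\av{|\rho-\hr|^2}=\frac{(d-1)(D+d)}{d(D+1)}<1.
\]
Thus $\EP(\rho)<1/n$, which is much smaller than $(d+1)/N$ when $N\lambda_{\min}\ll d^2$. For $N\le d^3$, these records attain~\eqref{eq:vol} up to an absolute constant.

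Theorem~\ref{thm:vol} also limits the size of credible regions. Below, $C$ and $c$ are positive absolute constants that may change from line to line.

\begin{cor}\label{cor:ball}
Set $\Delta=d\,(\det\hr)^{1/d}\in(0,1]$. For every record, every $\tau\in\DD$ and every $\eta>0$, the posterior probability of the ball $\|\rho-\tau\|_1\le\eta$ is at most
\[
\Big(C\,\Delta^{-4/3}\,\eta\,\sqrt{1+N/d^3}\Big)^{d^2-1}.
\]
\end{cor}

\begin{proof}
Take $\epsilon=1/2$. Inequality~\eqref{eq:comp} gives $h(\rho)\ge h(Z)-Cn$ for any choice of volume element, and we now use the Frobenius one. The eigenvalues of $B$ on the Hermitian matrices become
\[
\frac2{s(\lambda_i+\lambda_j)}+\frac\kappa{\lambda_i\lambda_j}\le\frac1{\lambda_i\lambda_j}\Big(\frac{\lambda_i+\lambda_j}{2s}+\kappa\Big).
\]
By the arithmetic-geometric inequality, their geometric mean is at most $\Delta^{-2}(d/s+\kappa d^2)\le C\Delta^{-2}(N+d^3)$. Each of them is at least $1/s\ge(N+d^3)/d^2$. Interlacing gives $\det(B|_\TT)^{1/n}\le C\Delta^{-8/3}(N+d^3)$. By lemma~\ref{lem:hom}(iii), the posterior density is at most $(C\Delta^{-4/3}\sqrt{N+d^3})^n$.

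The ball is contained in $\tau+\frac\eta2(\DD-\DD)$. We have $\operatorname{vol}(\DD-\DD)\le4^n\operatorname{vol}\DD$ by~\cite{RS}, and by~\cite{ZS2},
\[
\operatorname{vol}\DD=\sqrt d\,(2\pi)^{d(d-1)/2}\,\frac{\Gamma(1)\cdots\Gamma(d)}{\Gamma(d^2)}\le(Cd^{-3/2})^n.\qedhere
\]
\end{proof}

To recover the lower bound of~\cite{CHLLS}, draw $\rho$ from the flat prior and run any adaptive single-copy protocol. Let $\psi$ be the digamma function. By concavity,
\[
\EE\log\det\hr\ge\EE\log\det\rho=\sum_{k=1}^d\psi(k)-d\,\psi(d^2)\ge-d(1+\log d).
\]
So $\EE\log(1/\Delta)\le1$, and $\Delta\ge e^{-4}$ with probability at least $3/4$. By the corollary, accuracy $\eta\le c$ with probability $2/3$ requires $N\ge cd^3/\eta^2$.

We finally consider the boundary, in the setting of~\cite{SR}. Let $Y_1,\dots,Y_m$ span the Hermitian matrices, and repeat each of them $N/m$ times. Let $\br$ be the maximum likelihood state, $r$ its rank, $P$ the projector on its range and $\br^+$ its pseudo-inverse. Normalize now $\Tr(\br Y_\mu)=1$, and set $\bG=I-\frac1m\sum_\mu Y_\mu$. By~\cite[lemma~2]{SR}, $\br$ is characterized by $\bG\ge0$ and $\bG P=0$.

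Assume that $\ker\bG$ is the range of $P$. Then \cite[theorem~3]{SR} states that $\hr\to\br$, and that $N\Sigma$ converges to the inverse of
\[
\bF(X)=\frac1m\sum_\mu\Tr^2(XY_\mu)+2\Tr(\bG X\br^+X)
\]
on the tangent space at $\br$ to the states of rank $r$. This space is $\TT_0\oplus\TT_1$, where $\TT_0$ consists of the traceless matrices $X=PXP$, and $\TT_1$ of the matrices that are off-diagonal with respect to $P$. We give it the norm~\eqref{eq:norm} at $\br$, omitting the terms with $\lambda_i=\lambda_j=0$.

\begin{thm}\label{thm:bd}
Under these assumptions,
\begin{equation}\label{eq:sum}
\tr\bF\le d-1+(r-1)\Tr\bG,
\end{equation}
with equality when the $Y_\mu$ have rank one. Such data therefore violate the Gill--Massar inequality whenever $1<r<d$. Over all data satisfying the assumptions with a given rank $r$,
\begin{equation}\label{eq:inf}
\inf\tr\bF^{-1}=(r-1)(r+1)^2+4r(d-r).
\end{equation}
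\end{thm}

\begin{proof}
In an eigenbasis of $\br$, an orthonormal basis of $\TT_1$ is formed by the matrices $\frac{\sqrt{\lambda_j}}2(\omega|k\rangle\langle j|+\bar\omega|j\rangle\langle k|)$, with $\lambda_j>0$, $\lambda_k=0$ and $\omega\in\{1,i\}$. So the form $\Tr^2(XY_\mu)$ has trace $\Tr(\br Y_\mu(I-P)Y_\mu)$ on $\TT_1$. By~\eqref{eq:dual}, it has trace $\Tr(\br Y_\mu PY_\mu)-1$ on $\TT_0$. The second term of $\bF$ vanishes on $\TT_0$ and has trace $r\Tr\bG$ on $\TT_1$.

For $H\ge0$ we have $Y_\mu HY_\mu\le\Tr(Y_\mu H)Y_\mu$, with equality in rank one. Using $\frac1m\sum_\mu Y_\mu=I-\bG$, we get
\[
\tr(\bF|_{\TT_0})\le r-1,\qquad\tr(\bF|_{\TT_1})\le d-r+(r-1)\Tr\bG,
\]
with equalities in rank one. This proves~\eqref{eq:sum}. Since $\bG\le I-P$, the second trace is at most $r(d-r)$. The two subspaces have dimensions $r^2-1$ and $2r(d-r)$, so~\eqref{eq:block} gives the lower bound in~\eqref{eq:inf}.

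For the converse, take an unweighted projective $2$-design $(a_\alpha)$ in the range of a projector $P$ of rank $r$. This is a finite family of unit vectors over which $(aa^\dag)^{\otimes2}$ has the same mean as over the sphere, and it exists by~\cite{SZ}. Take also a finite family $(b_\beta)$ in $\ker P$ that contains $0$ and is such that the $b_\beta b_\beta^\dag$ span the Hermitian matrices on $\ker P$. Use the data
\[
Y=r\,yy^\dag,\qquad y=a_\alpha+\eta\,i^kb_\beta,\qquad0\le k\le3.
\]
They span the Hermitian matrices. The matrix $\bG$ is supported on $\ker P$ and equal to $I-P+O(\eta^2)$. So the assumptions hold for small $\eta>0$, with $\br=P/r$. For $X\in\TT_0$, the mean of $(a_\alpha^\dag Xa_\alpha)^2$ is $\Tr(X^2)/(r(r+1))$, while $|X|^2=r\Tr(X^2)$. Hence, for $X_0\in\TT_0$ and $X_1\in\TT_1$,
\[
\lim_{\eta\to0}\bF(X_0+X_1)=\frac{|X_0|^2}{r+1}+\frac{|X_1|^2}2.
\]
The trace of the inverse of this form is the right-hand side of~\eqref{eq:inf}.
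\end{proof}

Without the second term of $\bF$, the same argument would give a lower bound with $4r^2(d-r)$ in place of $4r(d-r)$. A lucky record can thus gain a factor $r$, and no more, on the rotations of the range of $\br$. It gains nothing inside this range.

\section{Concluding remark}

For the flat prior, no record beats the Helstrom bound, and a record beats the Gill--Massar bound at leading order only when its Bayesian mean approaches the boundary. If the prior density varies by at most a factor $K$, all posterior variances are at least $1/K$ times those of the flat prior. We have not determined the best dependence on $d$ of the remainder in~\eqref{eq:gm}. The empty record has $\tr Q=d^4-1$, so the factor $d^2$ cannot be reduced below the order $d^{3/2}$. Theorem~\ref{thm:vol} suggests that $d^{3/2}$ is the true order.

\end{document}
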